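# On the Validity of the Pairs Bootstrap When It Is Inconsistent: The Sharp Factor $1+\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pairs bootstrap is inconsistent for the Lasso and for many other nonsmooth estimators. We show that it nevertheless gives valid inference once its critical values are multiplied by the universal constant $1+\sqrt2$. At nominal level $\alpha$, the limiting error probability is then at most $2\alpha$. It is at most $\alpha$ if the bootstrap samples share a fraction $\sqrt2-1$ of their draws. In fixed dimension, this holds for the regression parameter when the bootstrap Lasso penalty is multiplied by $\sqrt2$. It also holds for every Hadamard directionally differentiable functional with a continuous limit law. With any larger factor, validity is uniform and extends to high dimensions for suprema of means and for the population minimizer of the Lasso criterion. The latter result allows any convex penalty, heteroscedastic and misspecified models, and nearly linear sparsity. It requires no condition on the size of the nonzero coefficients. With any smaller factor, the worst-case coverage is zero in each of these problems.

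**AMS Subject Classification:** Primary: 62G09; Secondary: 62J07, 62E20.
**Keywords:** Lasso Estimators, Pairs Bootstrap, Directional Differentiability, Uniform Inference.

## 1 Introduction

### 1.1 Background and Results

Let $z_t=(y_t,x_t')'$, $t=1,\dots,n$, be independent and identically distributed, with

$$y_t=x_t'\beta+\epsilon_t,\qquad E[x_t\epsilon_t]=0,\qquad \beta\in\mathbb R^p. \tag{1}$$

The Lasso estimator of Tibshirani (1996) is

$$\hat\beta=\arg\min_b\ \sum_{t=1}^n(y_t-x_t'b)^2+\lambda_n\|b\|_1. \tag{2}$$

Camponovo (2015) shows that resampling the pairs $z_t$ does not consistently estimate the law of $\hat\beta-\beta$. He restores consistency by recentering at least squares and shifting the penalty of the coefficients that fall below a threshold. The result is pointwise in $\beta$ and assumes that $p$ is fixed. General penalties and the case $p>n$ are left open.

Consistency is sufficient for correct coverage, but it is not necessary. For the Lasso it is also unattainable uniformly in $\beta$; see Pötscher and Leeb (2009). We therefore ask directly how far the inconsistent bootstrap can understate a critical value. The answer is the constant

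$$c_*=1+\sqrt2,$$

which depends neither on the dimension nor on the kind of nonsmoothness.

Fix the number $B$ of replications and an integer $1\le k\le B$, and put $\alpha=k/(B+1)$. Write $q[D_j]$ for the $k$th largest of $D_1,\dots,D_B$. The usual bootstrap bound for an error $\hat\theta-\theta$ is $q[\hat\theta_j^*-\hat\theta]$. We study the bound $c\,q[\hat\theta_j^*-\hat\theta]$ under two resampling schemes. In the *naive* scheme, the $B$ bootstrap samples are drawn independently. In the *overlapping* scheme, their first $\lfloor(\sqrt2-1)n\rfloor$ draws are common. Under both, each sample consists of $n$ pairs drawn with replacement. Set

$$\nu=2\ \text{ for the naive scheme},\qquad \nu=1\ \text{ for the overlapping scheme}.$$

We prove three results.

1. **Fixed distributions** (Theorems 2.1 and 2.2). With $c=c_*$, the limiting error probability is at most $\nu\alpha$ for intervals and balls for $\beta$, provided that the bootstrap penalty is $\sqrt2\lambda_n$. The same holds, with no change to the estimator, for directionally differentiable functionals. For scalar estimators with a continuous limit law, the overlapping scheme is asymptotically exact.

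2. **Uniform validity in high dimensions** (Theorems 3.1 and 3.2). With any $c>c_*$, for example $c=2.5$, the bound $\nu\alpha$ holds uniformly for suprema of means over classes of nearly linear complexity. It also holds for confidence sets for the population minimizer of the Lasso criterion. These sets use the bootstrap Lasso with no modification, and $p$ may be much larger than $n$.

3. **Sharpness** (Theorem 4.1). With any $c<c_*$, the worst-case limiting coverage is zero in all four theorems, at every nominal level.

The mechanism is simple. Let $W_0$ be the Gaussian limit of the sampling noise. Seen from the population, a bootstrap sample carries the noise $W_0+G=\sqrt2W_1$, where $G$ is an independent copy of $W_0$. The presence of $W_0$ in this sum causes the inconsistency. However, the pair $(W_0,W_1)$ is exchangeable. One can therefore compare $\hat\theta^*-\theta$ with $\sqrt2(\hat\theta-\theta)$ by ranks, without estimating either law. Solving this comparison for $\theta$ produces the factor $1/(\sqrt2-1)=c_*$.

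### 1.2 Contributions to the Literature

For the Lasso, bootstrap inconsistency is studied by Knight and Fu (2000), Chatterjee and Lahiri (2010), and Camponovo (2015). Dümbgen (1993), Andrews (2000), and Fang and Santos (2019) establish it for other nonsmooth problems. These papers identify the random limit on which our argument is based. We add to this literature in three ways.

First, we obtain coverage without restoring consistency. The repairs of Chatterjee and Lahiri (2011), Camponovo (2015), and Das and Lahiri (2019) use a thresholding sequence. Those of Dümbgen (1993), Hong and Li (2018), and Fang and Santos (2019) use a vanishing step size or an estimate of the directional derivative. Shao and Politis (2013) keep the subsampling fraction fixed and calibrate the resulting $p$-value through its limit law. Our bounds do not depend on that law. The overlapping scheme carries the parallel method of Besag and Clifford (1989) over to Efron's bootstrap. The factor two is familiar from Rüschendorf (1982) and Meng (1994), and our proof of it resembles the counting argument of Barber et al. (2021).

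Second, we prove a uniform result for the unmodified bootstrap Lasso. Choudhury and Das (2026) bootstrap the high-dimensional Lasso under conditions that ensure correct variable selection. Ewald and Schneider (2018) obtain uniform confidence sets for fixed $p$ from least favorable sign patterns. Our result needs neither correct selection nor a least favorable configuration. For suprema of means, it dispenses with the moment selection step of Andrews and Soares (2010). Sample splitting also gives valid sets for minimizers in great generality; see Takatsu and Kuchibhotla (2025). Our theorems concern the full-sample estimator and the bootstrap itself.

Third, we prove a Gaussian approximation that holds up to nearly linear complexity. It starts from the smooth maximum and Lindeberg replacement, as in Chatterjee (2005), and smooths separately at each level of a chaining tree. The recursion has the form used in the Parisi formula for spin glasses. The approximation is accurate up to a small dilation. This is weaker than the conclusion of Chernozhukov, Chetverikov and Kato (2016), and it permits much larger classes. Deng (2020) exploits a small inflation in a related way for centered maxima.

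### 1.3 Outline of the Paper

Section 2 proves the rank inequality and treats fixed distributions. Section 3 establishes uniform validity in high dimensions. Section 4 proves sharpness, and Section 5 concludes.

## 2 Pairs Bootstrap for a Fixed Distribution

### 2.1 The Naive and the Overlapping Pairs Bootstrap

Probabilities refer jointly to the data and the resampling. Let $P$ be the law of $z_t$, and let $P_n$ and $P_j^*$ be the empirical laws of the original sample and of bootstrap sample $j$. We write $Pf=E[f(z_t)]$. Let $n_{tj}$ count the occurrences of observation $t$ in sample $j$. Put

$$\rho=1/\sqrt2,\qquad a_{t0}=1,\qquad a_{tj}=\rho\, n_{tj}\quad(j\ge1),$$

and define

$$S_j(f)=\frac1{\sqrt n}\sum_{t=1}^na_{tj}\{f(z_t)-Pf\},\qquad 0\le j\le B.$$

Since $\sum_tn_{tj}=n$,

$$\sqrt n(P_n-P)=S_0,\qquad \sqrt n(P_j^*-P)=\sqrt2S_j. \tag{3}$$

Let $\Gamma_n$ have entries $n^{-1}\sum_ta_{tj}a_{tj'}$. The sum $\sum_tn_{tj}n_{tj'}$ counts coincident pairs of draws. For distinct pairs of independent uniform draws, the coincidence indicators are pairwise independent. Chebyshev's inequality and the bound $\Pr(n_{tj}\ge r)\le1/r!$ give

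$$\Gamma_n\to_p\Gamma,\qquad \Pr\Big(\max_{t,j}a_{tj}\le\log n\Big)\to1,\qquad \sum_{t,j}a_{tj}^3=O_p(n). \tag{4}$$

Here $\Gamma$ has unit diagonal and $\Gamma_{0j}=\rho$ for $j\ge1$. Its remaining entries equal $\rho^2$ for the naive scheme and $\rho$ for the overlapping scheme.

Let $G,G_0,\dots,G_B$ be independent copies of a centered Gaussian element of a separable Banach space. A Gaussian family with correlation structure $\Gamma$ is given by

$$\begin{aligned}
&\text{naive:}&&W_0=G_0,\qquad W_j=\rho(G_0+G_j),\quad j\ge1;\\
&\text{overlapping:}&&W_j=\sqrt\rho\,G+\sqrt{1-\rho}\,G_j,\quad j\ge0.
\end{aligned}\tag{5}$$

The law of each pair $(W_0,W_j)$ is the same under the two schemes.

**Lemma 2.1.** *Let $f$ be real and measurable, and let $N=\#\{j\ge1:f(W_j)\ge f(W_0)\}$.*

*(a) $\Pr(N<k)\le\nu\alpha$.*

*(b) For $j\ge1$ and every Borel set $A$,*
$$\Pr(W_0\in A,\,W_j\in A)\le\Pr(W_0\in A)^{2/(1+\rho)}.$$
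*If $f(W_0)$ has no atoms, then $\Pr(f(W_j)=f(W_0))=0$, and (a) is an equality for the overlapping scheme.*

**Proof.** In the overlapping scheme, the $B+1$ values $f(W_j)$ are exchangeable. At most $k$ of them are matched or exceeded by fewer than $k$ others, and exactly $k$ are if there are no ties. This proves (a) for that scheme.

For the naive scheme, define
$$\pi(w)=\Pr(f(W_1)\ge f(w)\mid W_0=w),\qquad A=\{w:\pi(w)\le u\}.$$
By the second line of (5), $W_0$ and $W_1$ can be represented as conditionally independent and identically distributed. Jensen's inequality, and then exchangeability, give

$$\begin{aligned}
\Pr(W_0\in A)^2&\le\Pr(W_0\in A,\ W_1\in A)\\
&\le2\Pr\big(W_0\in A,\ f(W_1)\ge f(W_0)\big)\le2u\Pr(W_0\in A).
\end{aligned}$$

Hence $\Pr(\pi(W_0)\le u)\le2u$ for all $u\ge0$. Given $W_0$, the count $N$ is binomial with parameters $B$ and $\pi(W_0)$. Let $V$ be the $k$th smallest of $B$ independent uniform variables, independent of $W_0$. Then
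$$\Pr(N<k)=\Pr(\pi(W_0)<V)\le2E[V]=2\alpha.$$

The inequality in (b) follows from the hypercontractive bound of Nelson (1973),
$$E[g(W_0)g(W_j)]\le\|g(W_0)\|_{1+\rho}^2.$$
If $f(W_0)$ has no atoms, divide the line into $L$ intervals of probability $1/L$. A tie has probability at most $L^{1-2/(1+\rho)}$, which tends to zero as $L\to\infty$. In the overlapping scheme this applies to every pair of indices. □

**Remark 1.** Suppose that $\psi$ is convex, and consider the Gaussian experiment $Y=m+W_0$ with bootstrap versions $Y_j^*=m+\sqrt2W_j$. The function $f(w)=\psi(m+w)-\psi(m)$ satisfies $f(\sqrt2w)\ge\sqrt2f(w)$. Lemma 2.1 therefore gives
$$\Pr\big(\psi(Y)-\psi(m)>c_*\,q[\psi(Y_j^*)-\psi(Y)]\big)\le\nu\alpha$$
for every $m$ and in every dimension. Section 3 develops a version of this inequality for non-Gaussian data.

### 2.2 Confidence Sets for the Regression Parameter

We first work in the setting of Camponovo (2015).

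**Assumption 2.1.** *The dimension $p$ and the law $P$ are fixed, and $E\|z_t\|^4<\infty$. The matrices $\Sigma=E[x_tx_t']$ and $\Omega=E[\epsilon_t^2x_tx_t']$ are positive definite. Moreover, $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$.*

**Theorem 2.1.** *Let Assumption 2.1 hold. Let $\hat\beta_j^*$ solve (2) on bootstrap sample $j$, with $\sqrt2\lambda_n$ in place of $\lambda_n$. If $g$ is a norm or a linear function, then*

$$\limsup_{n\to\infty}\Pr\big(g(\hat\beta-\beta)>c_*\,q[g(\hat\beta_j^*-\hat\beta)]\big)\le\nu\alpha.$$

*For the overlapping scheme, the probability converges to $\alpha$ if $g(u)=a'u$ and $a_i\beta_i\ne0$ for some $i$.*

**Proof.** Define
$$h(u)=\sum_{\beta_i\ne0}u_i\,\mathrm{sgn}(\beta_i)+\sum_{\beta_i=0}|u_i|,\qquad
U(w)=\arg\min_u\{-2u'w+u'\Sigma u+\lambda_0h(u)\}.$$
Let $\hat\Sigma_0=P_nxx'$ and $\hat\Sigma_j=P_j^*xx'$. Condition on the multiplicities and use (4) and the Lindeberg theorem. The vectors $S_j(x\epsilon)$ converge jointly to the family (5) with marginal law $N(0,\Omega)$, and each $\hat\Sigma_j$ converges to $\Sigma$. By the Skorokhod representation, we may take this convergence to be almost sure.

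Put $U_{n0}=\sqrt n(\hat\beta-\beta)$ and $U_{nj}=\rho\sqrt n(\hat\beta_j^*-\beta)$. In the bootstrap criterion, substitute $b=\beta+\sqrt2u/\sqrt n$, subtract the value at $u=0$, and divide by two. On any bounded set, for large $n$, the result is
$$-2u'S_j(x\epsilon)+u'\hat\Sigma_ju+(\lambda_n/\sqrt n)h(u).$$
For $j=0$, this is the usual local form of (2). The criteria are convex and their limits are strongly convex, so $U_{nj}\to U(W_j)$ for every $j$.

We claim that, almost surely,

$$g(U(W_j))\ge g(U(W_0))\quad\Longrightarrow\quad g(U_{nj})\ge g(U_{n0})\ \text{ for all large }n. \tag{6}$$

Only ties need an argument. Let $A(w)$ be the union of the supports of $\beta$ and $U(w)$. For a given set $A$ and sign vector $\varsigma$, the optimality conditions give
$$U_A(w)=\Sigma_{AA}^{-1}(w_A-\lambda_0\varsigma/2).$$
Outside finitely many hyperplanes, the optimality inequalities for the coordinates not in $A$ are strict. Thus $U_{nj}$ eventually vanishes outside $A(W_j)$. Every level set of $g$ in $\mathbb R^A$ is Lebesgue null unless $g$ vanishes on $\mathbb R^A$. Since $(W_0,W_j)$ has a density, a tie almost surely requires that $g$ vanish on both $\mathbb R^{A(W_0)}$ and $\mathbb R^{A(W_j)}$. In that case $g(U_{nj})=g(U_{n0})=0$ eventually, which proves (6).

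The function $g$ is subadditive and positively homogeneous. Hence $g(U_{nj})\ge g(U_{n0})$ implies

$$\sqrt n\,g(\hat\beta_j^*-\hat\beta)\ge\sqrt2g(U_{nj})-g(U_{n0})\ge g(U_{n0})/c_*. \tag{7}$$

The bound in the theorem covers whenever (7) holds for at least $k$ indices. The first assertion now follows from Lemma 2.1(a) and Fatou's lemma. Under the last condition of the theorem, the first inequality in (7) is an equality and $g(U(W_0))$ has no atoms. Lemma 2.1(b) gives the second assertion. □

The proof uses little beyond positive homogeneity, which every directional derivative has. Recall that $\psi$ is Hadamard directionally differentiable at $P$ if there is a continuous map $\psi'$ such that
$$\{\psi(P+u_nw_n)-\psi(P)\}/u_n\to\psi'(w)\quad\text{whenever }u_n\downarrow0\text{ and }w_n\to w.$$

**Theorem 2.2.** *Let $\mathcal G$ be a countable $P$-Donsker class with a finite, integrable envelope. Let $\psi:\ell^\infty(\mathcal G)\to\mathbb R$ be Hadamard directionally differentiable at $P$. Put $\theta=\psi(P)$, and suppose that $\hat\theta=\psi(P_n)$ and $\hat\theta_j^*=\psi(P_j^*)$ are measurable. For every $\eta>0$,*

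$$\limsup_{n\to\infty}\Pr\big(\hat\theta-\theta>c_*\,q[\hat\theta_j^*-\hat\theta]+\eta/\sqrt n\big)\le\nu\alpha.$$

*If the limit law of $\sqrt n(\hat\theta-\theta)$ has no atoms, this holds with $\eta=0$. In that case the probability converges to $\alpha$ for the overlapping scheme.*

**Proof.** On such a class, the bootstrap empirical process converges conditionally to the $P$-Brownian bridge for any resample size tending to infinity (van der Vaart and Wellner, 1996, Theorem 3.6.3). Apply this to the conditionally independent blocks of common and individual draws. It follows that $(S_0,\dots,S_B)$ converges to the family (5).

By (3), the directional delta method (Shapiro, 1991), and positive homogeneity of $\psi'$,
$$\sqrt n\big(\hat\theta-\theta-c_*\,q[\hat\theta_j^*-\hat\theta]\big)\ \to_d\ (2+\sqrt2)\big(\psi'(W_0)-q[\psi'(W_j)]\big).$$
The limit is positive exactly when $N<k$ in Lemma 2.1 with $f=\psi'$. The assertions follow from that lemma and the portmanteau theorem. □

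**Remark 2.** Replacing $\psi$ by $-\psi$, or a linear $g$ by $-g$, gives the other confidence limit. Theorem 2.1 also extends to every finite convex penalty if $\eta/\sqrt n$ is added to the bound. One takes $h$ to be the directional derivative of the penalty at $\beta$, and the added term makes the analysis of ties unnecessary. This covers the group Lasso, the fused Lasso, and the nuclear norm.

**Remark 3.** Universal validity has a cost in regular problems. For large $B$, the overlapping interval is then about $1.85$ times as long as the normal interval. Smaller resamples reduce this cost. Suppose that each resample has size $m$, with $1+n/m\to r^2\in(1,\infty)$. The same proofs apply with $r$ in place of $\sqrt2$, common fraction $1/(r+1)$, and factor $1/(r-1)$. The length ratio becomes $\{r/(r-1)\}^{1/2}$, which is $1.12$ for $m=n/24$. Exactness holds for every such $r$.

**Remark 4.** Like the result of Camponovo (2015), Theorem 2.1 is pointwise in $\beta$. If $p=1$, $\beta=n^{-1/2}$, and $\lambda_0$ is large, then all the fits are zero with high probability. The uniform result below therefore concerns the population minimizer of the penalized criterion.

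## 3 Uniform Validity in High Dimensions

In this section the distribution, the dimension, and the function classes may all change with $n$. Since the results hold along arbitrary sequences, they hold uniformly over families that satisfy the assumptions uniformly. We write $\|\cdot\|_2$ for the $L^2$ norm, and $\|X\|_{\psi_a}=\inf\{u>0:E\exp(|X/u|^a)\le2\}$. The inequalities of Bernstein and Sudakov, and the net arguments used below, can be found in Vershynin (2018).

### 3.1 Gaussian Approximation up to a Dilation

Let $\mathcal F$ be a countable class of square integrable functions. Put $\bar f=f-Pf$ and
$$\mathcal H=\{\bar f/\|\bar f\|_2:\ f\in\mathcal F,\ \|\bar f\|_2>0\}.$$

**Assumption 3.1.** *There are a constant $K$ and a sequence $v\ge1$ such that:*

*(i) $\|g\|_{\psi_1}\le K\|g\|_2$ for every linear combination $g$ of two elements of $\mathcal H$;*

*(ii) for $0<\varepsilon\le1$, the class $\mathcal H$ is covered by at most $(3/\varepsilon)^v$ balls of radius $\varepsilon$ in $L^2(P)$;*

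*(iii) $v(\log n)^7/n\to0$.*

In this subsection $\mathcal F$ is finite. Let $\mathcal E$ be the span of $\mathcal H$, with the $L^2(P)$ inner product. We identify $S_j$ with the vector in $\mathcal E$ for which $\langle S_j,g\rangle=S_j(g)$. The family (5) is formed from standard Gaussian vectors in $\mathcal E$.

Fix $M\ge1$. Call a function $\Phi$ *admissible* if

$$\Phi(w)=\max_{g\in T}\{\langle w,g\rangle+m(g)\},\qquad E\max_{g\in T}\langle W_0,g\rangle\le M,$$

where $m$ is any real function and $T$ is a finite subset of $\{ah:0\le a\le M,\ h\in\mathcal H\}$ that contains zero.

**Lemma 3.1.** *Let Assumption 3.1 hold. For a fixed number of admissible functions $\Phi_l$, which may depend on $n$, the Prokhorov distance between the laws of $(\Phi_l(S_j))_{l,j}$ and $(\Phi_l(W_j))_{l,j}$ tends to zero.*

**Proof.** Condition on the multiplicities. By (4), we may suppose that $\max a_{tj}\le\log n$ and $\sum_ta_{tj}^2\le2n$. Fix $\delta>0$. Constants $C$ may depend on $K,M,B,\delta$ and the number of functions. Steps 1 to 3 concern a single function $\Phi$.

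*Step 1: discretization.* The $\varepsilon$-covering number of $T$ is at most $(C/\varepsilon)^{2v}$. Choose an integer $I\ge1$ with $2^I\le Cv\log n$ and a $1/n$-net $T_I\subset T$ with $\log|T_I|\le2^I$. In particular, $I\le C\log n$. Assign each point of $T$ to a nearest net point, and give each net point the largest value of $m$ in its cell. Replacing $T$ by $T_I$ changes $\Phi(w)$ by at most
$$\max\{|\langle w,g-g'\rangle|:\ g,g'\in T,\ \|g-g'\|_2\le1/n\}.$$
By Bernstein's inequality, the increments of $S_j$ have $\psi_1$ norm at most $C\|g-g'\|_2$. The same is true of its Gaussian counterpart. Chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4) bounds the expected change by $Cv\log n/n$, which tends to zero.

*Step 2: a smooth maximum on a tree.* For $1\le i<I$, Sudakov's inequality gives a $C2^{-i/2}$-net $T_i\subset T$ with $\log|T_i|\le2^i$. Put $T_0=\{0\}$. Give each $g\in T_i$ a parent $g^-\in T_{i-1}$ within distance $C2^{-i/2}$, and delete the nodes without descendants at level $I$. Let $\gamma_i=I2^i/\delta$, and define

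$$V_I(g;w)=\langle w,g\rangle+m(g),\qquad
V_{i-1}(g;w)=\gamma_i^{-1}\log\sum_{g'\text{ child of }g}e^{\gamma_iV_i(g';w)}.$$

The function $V(w)=V_0(0;w)$ differs from the maximum over $T_I$ by at most $\sum_{i=1}^I2^i/\gamma_i=\delta$.

*Step 3: the effect of one observation.* Fix $w$. Let $\xi$ be a random vector with
$$\|\langle\xi,g-g'\rangle\|_{\psi_1}\le C\omega\|g-g'\|_2\quad(g,g'\in T),\qquad \omega\le n^{-1/2}\log n.$$
For $g\in T_{i-1}$, let $\mathsf E_g$ and $\mathsf{Var}_g$ denote the mean and variance over its children, with weights proportional to $e^{\gamma_iV_i(\cdot;w)}$. These weights do not depend on $\xi$. Take the root to be its own parent, and put
$$Y_i(g)=V_i(g;w+\xi)-V_i(g;w)-\langle\xi,g^-\rangle.$$
Then $Y_0=V(w+\xi)-V(w)$, $Y_I(g)=\langle\xi,g-g^-\rangle$, and

$$Y_{i-1}(g)=\langle\xi,g-g^-\rangle+\gamma_i^{-1}\log\mathsf E_ge^{\gamma_iY_i}. \tag{8}$$

Set $b_i=C_1\omega2^{-i/2}$, with $C_1$ so large that $\|\langle\xi,g-g^-\rangle\|_{\psi_1}\le b_i-b_{i+1}$ for $g\in T_i$. Assumption 3.1(iii) gives $\max_i\gamma_ib_i\le CI\omega2^{I/2}\to0$, so we may suppose that $\gamma_ib_i\le1/8$. By Jensen's inequality,
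$$\big|\gamma_i^{-1}\log\mathsf E_ge^{\gamma_iY_i}\big|\le b_i\log\mathsf E_ge^{|Y_i|/b_i}.$$
If every $Y_i$ has $\psi_1$ norm at most $b_i$, so does the right side. Backward induction in (8) therefore gives $\|Y_i(g)\|_{\psi_1}\le b_i$ at every node.

Taylor's formula for the cumulant generating function gives

$$\gamma_i^{-1}\log\mathsf E_ge^{\gamma_iY_i}=\mathsf E_gY_i+\frac{\gamma_i}2\mathsf{Var}_gY_i+r_i(g), \tag{9}$$

where
$$|r_i(g)|\le C\gamma_i^2\,\mathsf E_g\big[|Y_i|^3e^{\gamma_i|Y_i|}\big]\,\mathsf E_g\big[e^{\gamma_i|Y_i|}\big].$$
The Cauchy–Schwarz inequality yields $\|r_i(g)\|_2\le C\gamma_i^2b_i^3$.

Define the linear parts by $L_I=Y_I$ and $L_{i-1}(g)=\langle\xi,g-g^-\rangle+\mathsf E_gL_i$. They satisfy $\|L_i(g)\|_{\psi_1}\le b_i$. By (8) and (9),

$$\|Y_i(g)-L_i(g)\|_2\le C\sum_{i'=1}^I\gamma_{i'}b_{i'}^2\le CI^2\omega^2. \tag{10}$$

Consequently, $E|\mathsf{Var}_gY_i-\mathsf{Var}_gL_i|\le Cb_iI^2\omega^2$. Replace $\mathsf{Var}_gY_i$ by $\mathsf{Var}_gL_i$ in (9), and iterate (8). We obtain

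$$Y_0=L_0+A+r,\qquad E|r|\le C\sum_{i=1}^I\big(\gamma_ib_iI^2\omega^2+\gamma_i^2b_i^3\big)\le CI^32^{I/2}\omega^3. \tag{11}$$

Here $L_0$ is a linear form and $A$ a quadratic form in $\xi$, with coefficients determined by $w$.

*Step 4: replacement.* Let $X_t\in\mathcal E$ represent the map $g\mapsto g(z_t)$, so that $S_j=n^{-1/2}\sum_ta_{tj}X_t$. The vector $X_t$ has mean zero and identity covariance. Replace the $X_t$ one at a time by independent standard Gaussian vectors. At replacement $t$, condition on the other summands and apply Step 3 with $\omega_t=n^{-1/2}\max_ja_{tj}$.

Let $\Psi$ be a function of the array of smoothed maxima that is bounded by one, together with its derivatives up to order three. Expand $\Psi$ to second order and use (10) and (11). Its increment is a polynomial of degree two in the summand, plus an error whose absolute value has mean at most $CI^32^{I/2}\omega_t^3$. The polynomial has the same expectation for $X_t$ and for its replacement. The total change in $E\Psi$ is thus at most
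$$CI^32^{I/2}\sum_t\omega_t^3=O_p\big(\{v(\log n)^7/n\}^{1/2}\big)=o_p(1).$$

The resulting Gaussian family has covariance structure $\Gamma_n$. Construct it and $(W_j)$ by applying $\Gamma_n^{1/2}$ and $\Gamma^{1/2}$ to the same independent Gaussian vectors. The corresponding values of $\Phi_l$ then differ in mean absolute value by at most $CM\|\Gamma_n^{1/2}-\Gamma^{1/2}\|=o_p(1)$.

Integrate over the multiplicities and let $\delta\downarrow0$. All bounds are uniform in $\Psi$, and the array has fixed dimension. Convolution extends the conclusion to bounded Lipschitz test functions, and hence to the Prokhorov distance. □

The next lemma removes every restriction on scale. This matters because the size of the Lasso criterion gap is unknown, and the gap may be zero with positive probability.

**Lemma 3.2.** *Let Assumption 3.1 hold, and fix $r>1$ and an integer $L$. Consider at most $L$ sets of the form*
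$$K_l=\{w:\langle w,h\rangle\le d_l(h)\text{ for all }h\in\mathcal H\},\qquad d_l\ge0,$$
*with $\Pr(W_0\in K_l)\ge1/L$. The families $(S_j)$ and $(W_j)$ can be coupled so that, with probability tending to one, for all $l$ and $j$,*
$$W_j\in K_l\ \Rightarrow\ S_j\in rK_l,\qquad\quad W_j\notin K_l\ \Rightarrow\ S_j\notin r^{-1}K_l.$$

**Proof.** Fix $l$ and let $\bar w=E[W_0\mid W_0\in K_l]$. Testing against unit vectors gives $\|\bar w\|\le L$. Given $W_0\in K_l$, the variable $\langle W_0,h\rangle$ is at most $d_l(h)$ and has density at most $L/2$. Hence $d_l(h)-\langle\bar w,h\rangle\ge1/L$. The function
$$\Lambda(w)=\max\Big\{0,\ \max_{h\in\mathcal H}\frac{\langle w,h\rangle}{d_l(h)-\langle\bar w,h\rangle}\Big\}$$
is therefore $L$-Lipschitz. For $a>0$,

$$\Lambda(w-\bar w)\le a\quad\Longleftrightarrow\quad w\in aK_l+(1-a)\bar w. \tag{12}$$

The Gaussian Poincaré inequality bounds the variance of $\Lambda(W_0-\bar w)$ by $L^2$. This variable is at most one with probability at least $1/L$. Chebyshev's inequality then gives $E\Lambda(W_0)\le1+L^{3/2}+L^2$. Thus the functions $\Lambda(w/r-\bar w)$ and $\Lambda(rw-\bar w)$ are admissible, with $M$ depending only on $L$ and $r$.

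Fix $0<\delta\le1-1/r$. By Lemma 3.1 and Strassen's theorem, there is a coupling under which, with probability tending to one, all these functions differ by at most $\delta$ between $S_j$ and $W_j$. The set $K_l$ is convex and contains zero. On this event, (12) therefore gives

$$\begin{aligned}
W_j\in K_l+\delta r\bar w&\ \Rightarrow\ \Lambda(W_j/r-\bar w)\le1-\delta\ \Rightarrow\ S_j\in rK_l,\\
S_j\in r^{-1}K_l&\ \Rightarrow\ \Lambda(rW_j-\bar w)\le1+\delta\ \Rightarrow\ W_j\in K_l-\delta\bar w/r.
\end{aligned}$$

On each line parallel to a vector $u$, the symmetric difference of $K_l$ and $K_l+u$ has length at most $2\|u\|$. Its Gaussian measure is thus at most $\|u\|$. Removing the translations, for all $l$ and $j$, costs probability at most $2(B+1)L^2r\delta$. To finish, let $\delta$ tend to zero sufficiently slowly with $n$. □

### 3.2 The Bootstrap for Suprema of Means

We return to countable classes. For any $R:\mathcal F\to[0,\infty)$, which may depend on $n$, define

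$$\varphi(w)=\max\Big\{0,\ \sup_{f\in\mathcal F}[w(f)-R(f)]\Big\}. \tag{13}$$

**Lemma 3.3.** *Let Assumption 3.1 hold. For every fixed $\mu>1$,*
$$\limsup_{n\to\infty}\Pr\big(\#\{j\ge1:\varphi(\mu S_j)\ge\varphi(S_0)\}<k\big)\le\nu\alpha.$$

**Proof.** Let finite classes increase to $\mathcal F$. If $\varphi(\mu S_j)<\varphi(S_0)$, the same inequality eventually holds for the finite classes. By Fatou's lemma, we can pass to a finite class for each $n$ while lowering the probability in question by at most $1/n$. Functions of variance zero do not affect (13) and can be removed.

Put $r=\sqrt\mu$ and $Z_j=\varphi(rW_j)$. The law of $Z_0$ has no atom except possibly at zero. Fix $L$, and for $1\le l<L$ let
$$\tau_l=\inf\{\tau\ge0:\Pr(Z_0\le\tau)\ge l/L\}.$$
The cells $[0,\tau_1],(\tau_1,\tau_2],\dots,(\tau_{L-1},\infty)$ have probability at most $1/L$, except that the first may be the single point zero. By Lemma 2.1(b), the probability that $Z_0$ shares a cell other than $\{0\}$ with some $Z_j$ is at most $BL^{1-2/(1+\rho)}$. Exclude this event.

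Apply Lemma 3.2 to $K_l=\{w:\varphi(rw)\le\tau_l\}$. With probability tending to one,
$$Z_0\le\tau_l\ \Rightarrow\ \varphi(S_0)\le\tau_l,\qquad Z_j>\tau_l\ \Rightarrow\ \varphi(\mu S_j)>\tau_l.$$
Suppose that $Z_j\ge Z_0$. Then either $Z_0\le\tau_l<Z_j$ for some $l$, or $Z_0=\tau_1=0$. In both cases, $\varphi(\mu S_j)\ge\varphi(S_0)$. By Lemma 2.1(a), the upper limit in the statement is at most $\nu\alpha+BL^{1-2/(1+\rho)}$. Let $L\to\infty$. □

**Theorem 3.1.** *Let Assumption 3.1 hold. Suppose that $\theta=\sup_{\mathcal F}Pf$, $\hat\theta=\sup_{\mathcal F}P_nf$, and $\hat\theta_j^*=\sup_{\mathcal F}P_j^*f$ are finite. For every $c>c_*$,*

$$\limsup_{n\to\infty}\Pr\big(\hat\theta-\theta>c\max\{0,\,q[\hat\theta_j^*-\hat\theta]\}\big)\le\nu\alpha.$$

**Proof.** Put

$$\kappa=1+1/c\in(1,\sqrt2),\qquad \mu=\sqrt2/\kappa>1, \tag{14}$$

and take $R(f)=\sqrt n(\theta-Pf)$. By (3) and $R\ge0$,
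$$\sqrt n(\hat\theta-\theta)_+=\varphi(S_0),\qquad
\sqrt n(\hat\theta_j^*-\theta)_+=\varphi(\sqrt2S_j)\ge\kappa\varphi(\mu S_j).$$
If $\hat\theta\le\theta$, the bound covers. Otherwise, each index with $\varphi(\mu S_j)\ge\varphi(S_0)$ satisfies $\hat\theta_j^*-\hat\theta\ge(\hat\theta-\theta)/c$. Lemma 3.3 completes the proof. □

**Remark 5.** The maximizer need not be unique or separated from its competitors. The theorem applies to the largest of $p$ means when $\log p=o(n/\log^7n)$ and Assumption 3.1(i) holds. It applies to the largest eigenvalue of a Gaussian covariance matrix when $p=o(n/\log^7n)$. It gives the lower confidence limit for $\theta$, which is the difficult one. If $f_0$ attains the supremum, then $\hat\theta_j^*\ge P_j^*f_0$. For the naive scheme, the ordinary central limit theorem then shows that $q[\hat\theta_j^*]$ is an upper limit with error probability at most $\alpha+o(1)$.

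### 3.3 The Pairs Bootstrap for the High-Dimensional Lasso

Let $J:\mathbb R^p\to[0,\infty]$ be a nonrandom, proper, lower semicontinuous convex function. The Lasso (2) has $J(b)=\lambda_n\|b\|_1/n$. Define
$$F(b)=P(y-x'b)^2+J(b),$$
and define $F_n$ and $F_j^*$ by replacing $P$ with $P_n$ and $P_j^*$. The penalty is the same in all three criteria. For $J(b)<\infty$, put
$$Q(b)=F_n(b)-\inf F_n,\qquad Q_j^*(b)=F_j^*(b)-\inf F_j^*.$$
The confidence set collects the points whose optimality gap is not significant:

$$\mathcal I_n(c)=\big\{b:\ J(b)<\infty,\ \ Q(b)\le c\,q[Q_j^*(b)-Q(b)]\big\}. \tag{15}$$

It contains every minimizer of $F_n$. It requires only $B$ bootstrap fits, since $\inf F_j^*$ does not depend on the candidate $b$.

**Assumption 3.2.** *The criteria $F$ and $F_n$ have minimizers $\beta^\circ$ and $\hat\beta$. With $e=y-x'\beta^\circ$, there are a constant $K$ and sequences $\sigma>0$ and $1\le s\le p$ such that:*

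*(i) for all $u\in\mathbb R^p$,*
$$\|x'u\|_{\psi_2}\le K\|x'u\|_2,\qquad \|e\|_{\psi_2}\le K\sigma,\qquad \mathrm{Var}(e\,x'u)\ge\sigma^2\|x'u\|_2^2;$$

*(ii) $\beta^\circ$ has at most $s$ nonzero entries, and so does $\hat\beta$ with probability tending to one;*

*(iii) $s\log(\mathrm{e}p/s)(\log n)^7/n\to0$.*

The variance condition holds if $\mathrm{Var}(y\mid x)\ge\sigma^2$. The regression function need not be linear, and $\Sigma=E[xx']$ may be singular. Condition (ii) is empty when $s=p$.

**Theorem 3.2.** *Let Assumption 3.2 hold and let $c>c_*$.*

*(a) Coverage:*
$$\liminf_{n\to\infty}\Pr\big(\beta^\circ\in\mathcal I_n(c)\big)\ge1-\nu\alpha.$$

*(b) Size: if each $F_j^*$ also has an $s$-sparse minimizer with probability tending to one, then, uniformly over the $s$-sparse points $b\in\mathcal I_n(c)$,*
$$(b-\beta^\circ)'\Sigma(b-\beta^\circ)\le F(b)-F(\beta^\circ)=O_p\Big(\frac{\sigma^2s\log(\mathrm{e}p/s)}{n}\Big).$$

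**Proof.** Define $\kappa$ and $\mu$ by (14). A point $b$ belongs to $\mathcal I_n(c)$ exactly when $Q_j^*(b)\ge\kappa Q(b)$ for at least $k$ indices. Choose $\eta>0$ with $1+\eta<\kappa(1-\eta)$, and put $v=s\log(\mathrm ep/s)$.

Let $\mathcal U$ be the set of $u$ for which $\beta^\circ+u$ is $s$-sparse and has finite penalty. Define
$$f_u=2e\,x'u,\qquad D(u)=J(\beta^\circ+u)-J(\beta^\circ)-Pf_u.$$
Convexity of $J$ and optimality of $\beta^\circ$ give $D(u)\ge0$. The excess criterion is
$$\Delta(u)=F(\beta^\circ+u)-F(\beta^\circ)=u'\Sigma u+D(u).$$
By (3),

$$\begin{aligned}
F_n(\beta^\circ+u)-F_n(\beta^\circ)&=u'\hat\Sigma_0u+D(u)-S_0(f_u)/\sqrt n,\\
F_j^*(\beta^\circ+u)-F_j^*(\beta^\circ)&=u'\hat\Sigma_ju+D(u)-\sqrt2S_j(f_u)/\sqrt n.
\end{aligned}\tag{16}$$

The set $\mathcal U$ lies in a union of at most $\mathrm e^v$ subspaces of dimension at most $2s$. On each, take a $1/4$-net of the unit sphere of the seminorm $(u'\Sigma u)^{1/2}$. Directions of seminorm zero satisfy $x'u=0$ almost surely and can be ignored. Apply Bernstein's inequality conditionally on the multiplicities, and use (4) and a union bound. Uniformly over $u\in\mathcal U$ and $0\le j\le B$,

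$$|u'(\hat\Sigma_j-\Sigma)u|\le o_p(1)\,u'\Sigma u,\qquad |S_j(f_u)|\le O_p(\sigma\sqrt v)\,(u'\Sigma u)^{1/2}. \tag{17}$$

Next we check Assumption 3.1. Linear combinations of the functions $f_u$ have the same form, and
$$\|\bar f_u\|_{\psi_1}\le CK^2\sigma\|x'u\|_2\le CK^2\|\bar f_u\|_2.$$
The normalized class is covered by $\mathrm e^v(3/\varepsilon)^{2s}\le(3/\varepsilon)^{3v}$ balls of radius $\varepsilon$. The suprema below are unchanged if we restrict to a countable dense subset of $\{(u,\Delta(u)):u\in\mathcal U\}$. Hence Lemma 3.3 applies to
$$\varphi(w)=\sup_{u\in\mathcal U}\{w(f_u)-\sqrt n(1-\eta)\Delta(u)\},$$
which is nonnegative because $0\in\mathcal U$.

With probability tending to one, $\hat\beta-\beta^\circ\in\mathcal U$ and the factor $o_p(1)$ in (17) is at most $\eta$. On this event, (16) and $D\ge0$ give $\sqrt nQ(\beta^\circ)\le\varphi(S_0)$ and
$$\sqrt nQ_j^*(\beta^\circ)\ge\sup_{u\in\mathcal U}\{\sqrt2S_j(f_u)-\sqrt n(1+\eta)\Delta(u)\}\ge\kappa\varphi(\mu S_j).$$
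Part (a) follows from Lemma 3.3.

For (b), put $r_n=\sigma\sqrt{v/n}$. Sparsity of the bootstrap minimizers, together with (16) and (17), gives $Q_j^*(\beta^\circ)=O_p(r_n^2)$. Uniformly over $b=\beta^\circ+u$ with $u\in\mathcal U$, we then have

$$\begin{aligned}
Q(b)&\ge(1-\eta)\Delta(u)-O_p(r_n)\Delta(u)^{1/2},\\
Q_j^*(b)&\le(1+\eta)\Delta(u)+O_p(r_n)\Delta(u)^{1/2}+O_p(r_n^2).
\end{aligned}$$

If $b\in\mathcal I_n(c)$, then $Q_j^*(b)\ge\kappa Q(b)$ for some $j$. Since $\kappa(1-\eta)>1+\eta$, this forces $\Delta(u)=O_p(r_n^2)$. □

**Remark 6.** For the penalized Lasso, $\beta^\circ$ includes the shrinkage bias. For the constrained Lasso of Tibshirani (1996), $J$ is zero on an $\ell_1$ ball and infinite outside it. If the ball contains $\beta$, we may take $\beta^\circ=\beta$, and Theorem 3.2 covers the regression parameter itself.

**Remark 7.** The number $s$ is not an input to (15). Assumption 3.2(ii) limits how many variables are selected, but it does not say which ones. Under sparse eigenvalue conditions and the usual choice of $\lambda_n$, the Lasso selects at most a constant multiple of the number of nonzero coefficients; see Belloni and Chernozhukov (2013). Such bounds involve neither an irrepresentable condition nor a lower bound on those coefficients.

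## 4 Sharpness

**Theorem 4.1.** *Fix $B$, $k$, and either resampling scheme.*

*(a) Let $0<c<c_*$ and $\delta>0$. For each of Theorems 2.1, 2.2 (with $\eta=0$), 3.1, and 3.2, there is an example satisfying its assumptions in which the factor $c$ gives coverage at most $\delta+o(1)$. For Theorem 3.2, the example is a Gaussian linear model with fixed $p$, fitted by the Lasso with $\lambda_n=\sqrt n$.*

*(b) If $s=p=n$ is allowed in Assumption 3.2, the coverage of $\mathcal I_n(c)$ can tend to zero for every $c>0$.*

**Proof.** (a) For Theorem 2.1, take $p=1$, $\beta=1$, $g(u)=|u|$, and independent standard normal $x_t$ and $\epsilon_t$. The ratio $|\hat\beta_j^*-\hat\beta|/|\hat\beta-\beta|$ converges in distribution to
$$\frac{|\sqrt2W_j-W_0-(\sqrt2-1)\lambda_0/2|}{|W_0-\lambda_0/2|}.$$
As $\lambda_0\to\infty$, this tends to $1/c_*<1/c$.

For Theorems 2.2 and 3.1, take $z_t\sim N(0,I_p)$ and let $\theta=0$ be the largest coordinate mean. Let $M_j$ be the largest coordinate of $W_j$. Then $\sqrt n\hat\theta\to_dM_0$ and $\sqrt n\hat\theta_j^*\to_d\sqrt2M_j$ jointly. Each $M_j/\sqrt{2\log p}$ tends to one in probability as $p\to\infty$. Thus $M_0>0$ with probability tending to one, and $(\sqrt2M_j-M_0)/M_0\to_p1/c_*$. A large fixed $p$ gives the claim.

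For Theorem 3.2, let $\epsilon,\zeta_0,\zeta_1,\dots,\zeta_p$ be independent standard normal variables. Write $\zeta=(\zeta_1,\dots,\zeta_p)'$, let $\bar\zeta$ be the mean of its entries, and set
$$x_i=\zeta_0+n^{-1/2}(\zeta_i-\bar\zeta),\qquad y=\zeta_0+\epsilon.$$
This is a linear model with $\beta=(1/p,\dots,1/p)'$. For $\lambda_n=\sqrt n$, direct minimization gives
$$\beta^\circ=\Big(1-\frac1{2\sqrt n}\Big)\beta,\qquad e=\epsilon+\frac{\zeta_0}{2\sqrt n}.$$
Assumption 3.2 holds with $s=p$ and $\sigma=1$.

Write $u=a\beta/\sqrt n+d$, where $\sum_id_i=0$. Then
$$\sqrt n\,x'u=a\zeta_0+d'\zeta,\qquad nD(u)=2\sqrt n\sum_i(\beta_i^\circ+u_i)_-.$$
Multiply (16) by $n$. The quadratic terms converge to $a^2+\|d\|^2$, and the linear terms converge jointly to Gaussian linear forms. In the limit, the term $nD(u)$ confines $\beta+d$ to the probability simplex $\mathcal S$. It follows that
$$nQ(\beta^\circ)\to_d\chi(W_0),\qquad nQ_j^*(\beta^\circ)\to_d\chi(\sqrt2W_j)$$
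jointly, where the $W_j$ are standard Gaussian in $\mathbb R\times\mathbb R^p$ and
$$\chi(w^{(0)},w)=(w^{(0)})^2+\max_{\beta+d\in\mathcal S}\{2d'w-\|d\|^2\}.$$
On this set $\|d\|\le1$. Hence, for fixed $r>0$, $\chi(rW_j)/\sqrt{2\log p}\to_p2r$ as $p\to\infty$. The ratios $\chi(\sqrt2W_j)/\chi(W_0)$ therefore tend to $\sqrt2$. Coverage requires $Q_j^*(\beta^\circ)\ge(1+1/c)Q(\beta^\circ)$ for some $j$, and $1+1/c>\sqrt2$. Again, a large fixed $p$ gives the claim.

(b) Take $J=0$, $p=n$, and independent standard normal $x$ and $y$, so that $\beta^\circ=0$. Least squares interpolates the original sample and every bootstrap sample. Thus $Q(0)=P_ny^2$ and $Q_j^*(0)=P_j^*y^2$. Both tend to one in probability, so the inequality in (15) fails at $b=0$ with probability tending to one. □

**Remark 8.** The case $c=1$ of part (a) shows that the unadjusted bootstrap has worst-case coverage zero, however small $\alpha$ is. Raising the nominal coverage cannot replace the factor $c_*$. Part (b) shows that, when $s=p$, the growth condition in Assumption 3.2 is optimal up to logarithms.

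## 5 Concluding Remarks

The pairs bootstrap does not estimate the law of the Lasso, but it still determines valid critical values. Measured from the population, resampling multiplies the noise by $\sqrt2$ and leaves an exchangeable pair. This gives the factor $1+\sqrt2$ for the Lasso and for directionally differentiable functionals. For suprema of means and for penalized minimizers, convexity makes the guarantee uniform up to nearly linear complexity. No smaller factor suffices in any of these settings.

Two questions remain open. We do not know whether the bound $2\alpha$ for independent resamples can be lowered. The overlapping scheme attains $\alpha$, but its output depends on the common draws even when $B$ is large. We also have not determined the largest dimension in which the results of Section 3 hold at the endpoint $c=1+\sqrt2$.
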